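\documentclass[natbib]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}

\begin{document}

\title{The inter-spike interval distribution of Poisson neuron models determines a periodic band-limited firing rate up to time shift and reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The ISI distribution determines a periodic band-limited firing rate}
\institute{}

\maketitle

\begin{abstract}
An inter-spike interval (ISI) histogram keeps no record of when each interval occurred. For Poisson neurons in the limit of slow stimuli, it reflects only how often each firing rate is visited. In this paper we prove that, at any finite time scale, the ISI distribution determines a periodic band-limited firing rate up to a time shift and a time reversal. There are no exceptional waveforms, and the period, the bandwidth and the depth of modulation are arbitrary and unknown. The same holds for any unknown stationary spike generator whose clock runs at such a rate, provided its interval distribution has an exponential tail. If that distribution is also analytic, it is determined too, so one histogram separates the intrinsic from the extrinsic contribution to the intervals. The band limitation cannot be weakened to analyticity: we construct arbitrarily many inequivalent analytic rates with one and the same ISI distribution.
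\end{abstract}

\section{Introduction}

The intervals between the spikes of a sensory neuron are shaped both by the stimulus and by the mechanism that generates the spikes. Methods that tell these contributions apart usually need one of two things. Some use the timing of the spikes relative to the stimulus: the peri-stimulus time histogram (PSTH) is measured first, and then removed by rescaling time \citep{reich1998,brown2002}. Others assume that the rate changes little from one spike to the next \citep{brenner2002,shinomoto2003}. Less is known about what the inter-spike interval (ISI) distribution reveals by itself. \citet{urdapilleta2009a,urdapilleta2009b} showed that for slow stimuli it is a mixture of the distributions obtained with constant inputs, so that the time course of the stimulus drops out. They left the description of faster stimuli open. A randomly modulated Poisson train can even be exactly a renewal train \citep{kingman1964}. The positive results known to us concern a few parameters, such as the mean and intensity of a white-noise input \citep{vilela2009}. The histogram of intervals between all pairs of spikes, used in auditory research \citep{cariani1996}, is for a Poisson neuron the autocorrelation of the PSTH, and so loses every Fourier phase.

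Here we prove that the intervals between consecutive spikes retain those phases. If the PSTH is periodic and band-limited, the ISI distribution determines it up to a time shift and a time reversal (Theorem~\ref{main}). Such a PSTH is produced by every neuron with finitely many Volterra kernels when it is driven by a periodic band-limited stimulus, for example frozen noise synthesized from finitely many harmonics. No separation of time scales is needed. The spike generator may be any time-rescaled stationary process whose interval distribution has an exponential tail, and this distribution is recovered as well if it is analytic. We then apply the theorem to the identification of receptive fields and to finite recordings, and show that it fails for analytic rates that are not band-limited.

The problem is a nonlinear relative of one-dimensional phase retrieval, where a signal typically shares its data with exponentially many others \citep{beinert2015}. Our proof of uniqueness is algebraic. It reduces the recurrences obeyed by certain Fourier coefficients modulo a large prime, where they can be solved explicitly.

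\section{Derivation of the ISI distribution}

Let the PSTH $r(t)\ge0$ be a periodic, real-analytic function with mean $\mu=\langle r\rangle>0$. Angular brackets denote the average over $t$. We call $r$ {\em band-limited} if its Fourier series is finite. Put $\Lambda(t)=\int_0^t r(t')\,{\rm d}t'$.

The spike generator is a stationary, simple, almost surely non-empty point process $\{x_j\}$ of unit rate, and the neuron fires at the times $\Lambda^{-1}(x_j)$. We write $Q(x)$ for the probability that the interval following a typical point of the generator exceeds $x$, so that $\int_0^\infty Q=1$. Successive intervals need not be independent. A Poisson neuron has $Q(x)={\rm e}^{-x}$.

The ISI distribution is described by the fraction $S(\tau)$ of spikes that are followed by an interval longer than $\tau$, defined as a ratio of expected counts over one period. By Campbell's formula,
\begin{equation}\label{S}
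S(\tau)=\frac1\mu\left\langle r(t)\,Q\big(\Lambda(t+\tau)-\Lambda(t)\big)\right\rangle .
\end{equation}
For a Poisson neuron, $-S'$ is the ISI density studied by \citet{urdapilleta2009a}, for an infinitely long recording.

It is convenient to integrate once. Let $V(x)=\int_x^\infty Q$. Averaging over $t$ the identity
\[
V\big(\Lambda(t)-\Lambda(t-\tau)\big)=\int_\tau^\infty r(t-u)\,Q\big(\Lambda(t)-\Lambda(t-u)\big)\,{\rm d}u
\]
gives
\begin{equation}\label{v}
v(\tau):=\mu\int_\tau^\infty S(u)\,{\rm d}u=\left\langle V\left(\int_t^{t+\tau}r(t')\,{\rm d}t'\right)\right\rangle .
\end{equation}
Since $v(0)=1$, the mean ISI is $1/\mu$. Hence $S$ determines $\mu$ and $v$.

Equation~(\ref{v}) shows that $S$ does not change when $r(t)$ is replaced by $r(t_0+t)$ or by $r(t_0-t)$. We call these PSTHs {\em equivalent} to $r$. It also contains the quasi-static limit. If $r(t)$ is replaced by $r(\epsilon t)$ and $\epsilon\to0$, then $v(\tau)\to\langle V(\tau r(t))\rangle$, which depends only on the distribution of the values of $r$.

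\subsection{Conditions on the spike generator}

Some restriction on $Q$ is unavoidable, because any $S$ is also produced by a renewal neuron with a constant PSTH. We use two conditions.
\begin{description}
\item[(T)] {\em Exponential tail.} $Q$ is positive, and there is a $\gamma\in(0,\infty)$ such that $Q(x+y)/Q(x)\to{\rm e}^{-\gamma y}$ as $x\to\infty$, for every real $y$.
\item[(A)] {\em Analyticity.} For some $x_0\ge0$, $Q$ equals $1$ on $[0,x_0]$ and is real-analytic on $(x_0,\infty)$.
\end{description}
Condition (T) holds whenever the hazard rate $-Q'/Q$ tends to a positive constant. Both conditions hold for exponential, gamma and inverse Gaussian intervals, with or without a dead time measured on the rescaled clock.

\subsection{The ISI distribution for large $\tau$}

Under condition (T), define the periodic functions
\begin{equation}\label{G}
X(t)=\gamma\,[\Lambda(t)-\mu t],\qquad G(\tau)=\left\langle {\rm e}^{X(t)-X(t+\tau)}\right\rangle .
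\end{equation}
For a Poisson neuron, $v(\tau)={\rm e}^{-\mu\tau}G(\tau)$ exactly. For other generators, $G$ is the ripple on the tail of $v$.

\begin{lemma}\label{tail}
If two neurons satisfy {\rm (T)} and have the same ISI distribution, then they have the same $\mu$, $\gamma$ and $G$, and their functions $X$ have the same periods.
\end{lemma}

\begin{proof}
The exponent in Eq.~(\ref{G}) has mean zero. By Jensen's inequality $G(\tau)\ge1$, with equality exactly when $\tau$ is a period of $X$. So the last claim follows from the others.

Integrating (T) gives $V(x+y)/V(x)\to{\rm e}^{-\gamma y}$. The convergence is uniform for bounded $y$, because $V$ is monotone and the limit is continuous. It also implies $x^{-1}\log V(x)\to-\gamma$. The argument of $V$ in Eq.~(\ref{v}) is $\mu\tau+[X(t+\tau)-X(t)]/\gamma$, and therefore
\[
v(\tau)=V(\mu\tau)\,[G(\tau)+o(1)]\qquad(\tau\to\infty).
\]
Thus $\tau^{-1}\log v(\tau)\to-\gamma\mu$. The two neurons share $\mu$ and $v$, so they share $\gamma$.

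By Dirichlet's approximation theorem there are times $\tau_j\to\infty$ that tend to zero modulo the periods of both PSTHs. For either neuron, $v(\tau_j+\tau)/v(\tau_j)\to{\rm e}^{-\gamma\mu\tau}G(\tau)$. Hence they share $G$. \qed
\end{proof}

To second order in $X$, the function $G$ depends only on the power spectrum of the PSTH. The phases enter through the higher powers in the exponential.

\section{Recovery of the PSTH}

\begin{theorem}\label{main}
Consider two neurons with periodic band-limited PSTHs $r_1$ and $r_2$, whose periods and bandwidths may differ, and with generators that satisfy {\rm (T)}. If they have the same ISI distribution, then for some $t_0$
\[
r_2(t)\equiv r_1(t_0+t)\qquad\mbox{or}\qquad r_2(t)\equiv r_1(t_0-t).
\]
If both generators also satisfy {\rm (A)}, then $Q_1=Q_2$.
\end{theorem}

The proof rests on a statement about recurrences. Call a complex Laurent polynomial $\phi(z)=\sum_{j=-n}^n c_jz^j$ {\em admissible} if $n\ge1$, $c_nc_{-n}\ne0$, $c_0=0$, and the exponents that occur in $\phi$ have greatest common divisor $1$. A {\em $\phi$-pair} is a pair of complex sequences $(a_k),(b_k)$ such that
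\begin{equation}\label{rec}
k\,a_k+\sum_j c_j\,a_{k+j}=0,\qquad k\,b_k+\sum_j c_j\,b_{k-j}=0\qquad(k\in\mathbb Z).
\end{equation}

\begin{theorem}\label{rigid}
Let $\phi$ and $\psi$ be admissible, let $(a,b)$ be a $\phi$-pair, and let $(a',b')$ be a $\psi$-pair. Suppose that $a_kb_k=a'_kb'_k$ for every $k$, and that this product is nonzero for infinitely many $k$. Then $\psi(z)=\phi(cz)$ or $\psi(z)=\phi(c/z)$, for some $c\ne0$.
\end{theorem}

Theorem~\ref{rigid} is proved in the Appendix.

\begin{proof}[of Theorem~\ref{main}]
By Lemma~\ref{tail}, the neurons share $\mu$, $\gamma$, $G$ and the periods of $X$. If one $X$ is constant then so is the other, and $r_1=r_2=\mu$.

Otherwise, choose the unit of time so that the common least period is $2\pi$. For each neuron, define a Laurent polynomial $\phi$ by
\begin{equation}\label{phi}
{\rm i}\,\phi({\rm e}^{{\rm i}t})=X'(t)=\gamma\,[r(t)-\mu].
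\end{equation}
Since $X'$ is real with mean zero, $|c_{-j}|=|c_j|$ and $c_0=0$. Since $2\pi$ is the least period, $\phi$ is admissible. Put
\[
a_k=\big\langle{\rm e}^{{\rm i}kt+X(t)}\big\rangle,\qquad b_k=\big\langle{\rm e}^{-{\rm i}kt-X(t)}\big\rangle .
\]
The time derivatives of these two integrands have mean zero, which is Eq.~(\ref{rec}). Expanding ${\rm e}^{-X(t+\tau)}$ in its Fourier series gives
\begin{equation}\label{four}
G(\tau)=\sum_k a_kb_k\,{\rm e}^{{\rm i}k\tau}.
\end{equation}
So the products $a_kb_k$ are the same for both neurons.

Infinitely many of them are nonzero. Indeed, $G$ is an entire function, and for real $\beta$ a shift of the contour gives
\[
G({\rm i}\beta)=\big\langle\exp[X(t-{\rm i}\beta/2)-X(t+{\rm i}\beta/2)]\big\rangle .
\]
The exponent is purely imaginary, so $|G({\rm i}\beta)|\le1$. If the sum~(\ref{four}) were finite, this bound would make $G$ constant, and then $X$ would be constant.

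Theorem~\ref{rigid} now gives $\phi_2(z)=\phi_1(cz^{\pm1})$. In each polynomial the two extreme coefficients have equal modulus, so $c={\rm e}^{{\rm i}t_0}$ with $t_0$ real. By Eq.~(\ref{phi}), $r_2(t)=r_1(t_0\pm t)$.

Now assume (A). Equivalent PSTHs give the same $v$, so we may take $r_1=r_2=r$. Let $x_*$ be the larger of the two values of $x_0$, and choose a period $T$ of $r$ with $\mu T>x_*$. The difference $W=V_1-V_2$ is analytic on $(x_*,\infty)$. If it is not identically zero there, then $W(\mu T+y)=wy^j+O(y^{j+1})$ for some $j\ge0$ and $w\ne0$. Equation~(\ref{v}) at $\tau=T+\epsilon$ gives
\[
0=\left\langle W\left(\mu T+\int_t^{t+\epsilon}r\right)\right\rangle=w\,\langle r^j\rangle\,\epsilon^j+O(\epsilon^{j+1}),
\]
which is impossible. Hence $Q_1=Q_2$ on $(x_*,\infty)$. By right continuity both equal $1$ at $x_*$, and so they agree everywhere. \qed
\end{proof}

\subsection{Application to linear and linear-nonlinear neuron models}

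Take a real stimulus $s(t)=\sum_{0<|k|\le n}s_k{\rm e}^{{\rm i}kt}$, with $n\ge2$ and all $s_k\ne0$. Let $\tilde s$ be the stimulus obtained by multiplying $s_{\pm2}$ by $\pm{\rm i}$. A linear-nonlinear neuron has $r=g(y)$, where $y$ is the convolution of the stimulus with a real integrable filter $h$. We write $\hat h(k)=\int h(t){\rm e}^{-{\rm i}kt}{\rm d}t$.

We assume that $\hat h(1)\hat h(2)\hat h(n)\ne0$, and that $g$ is a polynomial that is non-negative and strictly increasing on the values taken by $y$. The linear model is the case $g(y)=h_0+y$. The stimulus may vary on any time scale relative to the filter.

\begin{corollary}
Suppose that two such neurons satisfy {\rm (T)}, and that their ISI distributions agree under $s$ and also agree under $\tilde s$. Then there are $\alpha>0$ and $\delta$ such that
\[
\hat h_2(k)=\alpha\,{\rm e}^{-{\rm i}k\delta}\,\hat h_1(k)\quad(1\le k\le n),\qquad g_2(\alpha y)\equiv g_1(y).
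\]
\end{corollary}

\begin{proof}
Fix one of the stimuli. By Theorem~\ref{main}, $g_2(y_2)=g_1(y)$, where $y(t)=y_1(t_0\pm t)$. Both $y_2$ and $y$ are Laurent polynomials of degree $n$ in $z={\rm e}^{{\rm i}t}$, so $g_1$ and $g_2$ have the same degree $d$. Let $\alpha=\lim_{z\to\infty}y_2/y$. The leading terms of $g_1(y)$ and $g_2(\alpha y)$ agree, and so, as $z\to\infty$,
\[
g_2(y_2)-g_2(\alpha y)=g_1(y)-g_2(\alpha y)=O(|y|^{d-1}).
\]
The left side equals $(y_2-\alpha y)\,y^{d-1}(C+o(1))$ with $C\ne0$. Thus $y_2-\alpha y$ stays bounded. For $k>0$, the $k$-th Fourier coefficient of $y_2$ is therefore $\alpha$ times the coefficient $\hat y(k)$ of $y$.

By monotonicity, $y_2$ is a continuous increasing function of $y$. Hence
\[
0=\langle y_2\,y'\rangle=2\,{\rm Im}(\alpha)\sum_{k>0}k\,|\hat y(k)|^2 .
\]
It follows that $y_2=\alpha y$ with $\alpha>0$, and $g_2(\alpha y)\equiv g_1(y)$.

If the sign $+$ occurs for either stimulus, we are done. Otherwise
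\[
\hat h_2(k)\,s_k=\alpha\,{\rm e}^{-{\rm i}kt_0}\,\overline{\hat h_1(k)\,s_k},
\]
and the same relation holds for $\tilde s$ with constants $\tilde\alpha$ and $\tilde t_0$. The case $k=1$ gives $\tilde\alpha=\alpha$ and $\tilde t_0=t_0$ modulo $2\pi$. The case $k=2$ then gives ${\rm i}=-{\rm i}$, a contradiction. \qed
\end{proof}

Two ISI distributions thus determine the nonlinearity and the filter at the stimulated frequencies, including its ON or OFF polarity. Only the latency and the usual scale factor remain free.

\subsection{Application to finite recordings}

Fix $T>0$, $n\ge1$ and $0<\mu_-<\mu_+$. Let $\mathcal R$ be the set of non-negative $T$-periodic trigonometric polynomials of degree at most $n$ with mean in $[\mu_-,\mu_+]$. It is a compact, convex, semialgebraic subset of $\mathbb R^{2n+1}$. Let $\|\cdot\|$ be the norm of $L^2[0,T]$, and let $d(r,\tilde r)$ be the least distance from $r$ to a PSTH equivalent to $\tilde r$. Write $S_r$ for the function~(\ref{S}) of the Poisson neuron with PSTH $r$.

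Record this neuron for $N+1$ cycles. For $\tau\le T$, let $\hat S(\tau)$ be the fraction of the spikes of the first $N$ cycles that are followed by an interval longer than $\tau$. Let $\hat r$ minimize $\|S_{\hat r}-\hat S\|$ over $\mathcal R$.

\begin{corollary}
There is a $\theta>0$ such that $d(r,\hat r)=O(N^{-\theta/2})$ in probability, for every $r\in\mathcal R$. For Lebesgue-almost every $r\in\mathcal R$, the error is $O(N^{-1/2})$ in probability.
\end{corollary}

\begin{proof}
Consider the number of spikes of cycle $j$ that are followed by an interval longer than $\tau\le T$. It has mean $\mu TS_r(\tau)$, is bounded by a Poisson count, and depends only on cycles $j$ and $j+1$. Its sum over $N$ cycles therefore has variance $O(N)$, uniformly in $\tau$. Consequently
\[
\|S_{\hat r}-S_r\|\le2\,\|\hat S-S_r\|=O(N^{-1/2})\quad\mbox{in probability}.
\]

The \L ojasiewicz inequality states that if $f_1$ and $f_2$ are continuous subanalytic functions on a compact subanalytic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\theta$ for some $C,\theta>0$ \citep[Theorem 6.4]{bierstone1988}. On $\mathcal R\times\mathcal R$, the function $d$ is continuous and semialgebraic, and $\|S_r-S_{\tilde r}\|^2$ is analytic. If the latter vanishes, then $S_r\equiv S_{\tilde r}$ by analyticity in $\tau$, and $d=0$ by Theorem~\ref{main}. So $d(r,\tilde r)\le C\|S_r-S_{\tilde r}\|^\theta$, which proves the first claim.

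The differential of the analytic map $r\mapsto S_r$ attains its maximal rank outside a null set. Let $r$ be a non-constant interior point of maximal rank. By Theorem~\ref{main}, the level set through $r$ consists of one or two curves. By the constant rank theorem, the kernel of the differential is then spanned by the time derivative $r'$.

Given $\tilde r$, replace it by the equivalent PSTH closest to $r$. Then $\tilde r-r$ is orthogonal to $r'$ and has norm $d=d(r,\tilde r)$. Hence $\|S_{\tilde r}-S_r\|\ge c_rd-O(d^2)$ with $c_r>0$. Since $d(r,\hat r)\to0$ in probability, the second claim follows. \qed
\end{proof}

\subsection{Application to frequency-modulated signals}

The same argument solves a phase retrieval problem. The sideband powers of a frequency-modulated carrier determine a periodic band-limited modulating signal, up to shift and reversal.

\begin{corollary}
Let $X_1$ and $X_2$ be real $2\pi$-periodic trigonometric polynomials. If the Fourier coefficients of ${\rm e}^{{\rm i}X_1}$ and ${\rm e}^{{\rm i}X_2}$ have the same moduli, then $X_2'(t)\equiv X_1'(t_0\pm t)$ for some $t_0$ and one choice of sign.
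\end{corollary}

\begin{proof}
Replace $X$ by ${\rm i}X$ in the definitions of $G$, $\phi$, $a_k$ and $b_k$. Then $a_kb_k=|a_k|^2$, so the data determine $G$. Again $G(\tau)=1$ exactly when $\tau$ is a period of $X$. So either both $X_j$ are constant, or we may rescale time to make their least period $2\pi$. Infinitely many $a_k$ are then nonzero, because the exponential of a non-constant Laurent polynomial is not a Laurent polynomial. Theorem~\ref{rigid} applies, and $|c|=1$ as before. \qed
\end{proof}

\section{Examples outside the periodic band-limited class}

\subsection{Deterministic inputs}

Theorem~\ref{main} becomes false if the PSTH is only assumed to be periodic and analytic.

\begin{proposition}\label{sharp}
Let $m\ge2$ and $\mu>0$. For every small enough $\epsilon>0$ there are $2^{m-1}$ pairwise inequivalent, positive, analytic, $2\pi$-periodic PSTHs of mean $\mu$ whose Poisson neurons all have
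\[
v(\tau)={\rm e}^{-\mu\tau}\Big[1+2\epsilon^2\sum_{k=1}^m(1-\cos k\tau)\Big].
\]
\end{proposition}

\begin{proof}
Take $r=\mu+u'/u$, with $u(t)=1+2\epsilon\sum_{k=1}^my_k\cos kt$. For bounded $y$ and small $\epsilon$, both $u$ and $r$ are positive, and $G(\tau)=\langle u(t)/u(t+\tau)\rangle$. The Fourier coefficients of $G$ vanish beyond order $m$. Those of order $\pm k$, for $1\le k\le m$, equal
\[
\epsilon\,y_k\,\langle\cos(kt)/u(t)\rangle=-\epsilon^2F_k(y,\epsilon),
\]
where $F_k$ is analytic and $F_k(y,0)=y_k^2$. The constant term is fixed by $G(0)=1$. By the implicit function theorem, the system $F_1=\dots=F_m=1$ has a solution near each of the points $(1,\pm1,\dots,\pm1)$. All these solutions give the stated $v$.

Let $u$ and $\tilde u$ correspond to two of them. If their PSTHs differ by a shift, then $\tilde u(t)$ is proportional to $u(t_0+t)$. Comparing the means and the first harmonics gives $\tilde u=u$. If they differ by a reversal, then $\tilde u(t)\,u(t_0-t)$ is constant. This is impossible, since that product has degree $2m$. \qed
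\end{proof}

Each of these PSTHs lies within $O(\epsilon^2)$ of a band-limited one. Reading phases from a weakly modulated spike train is therefore sensitive to small amounts of power outside the band.

\subsection{Stochastic inputs}

In the quasi-static limit, all Gaussian stimuli of equal mean and variance give the same ISI distribution \citep{urdapilleta2009a}. For a fixed increasing nonlinearity, an elementary argument removes this degeneracy too.

Let $y(t)$ be a stationary Gaussian process with continuous paths, mean zero, variance one and covariance function $C$. Let $g>0$ be bounded, with bounded continuous first and second derivatives, and with $g'>0$. The Poisson neuron with rate $g(y(t))$ has the ISI density
\begin{equation}\label{gauss}
f(\tau)=\frac1\mu\,\mathbb E\Big[g(y(0))\,g(y(\tau))\,{\rm e}^{-\int_0^\tau g(y(t))\,{\rm d}t}\Big],\qquad\mu=\mathbb E\,g(y(0)).
\end{equation}

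\begin{proposition}
For a given $g$, the density $f$ on $[0,\tau_0]$ determines $C$ on $[0,\tau_0]$.
\end{proposition}

\begin{proof}
Let $y_0$ and $y_1$ be independent processes with the same $f$ on $[0,\tau_0]$. Put $\Delta=C_1-C_0$ and $y_\theta=\sqrt{1-\theta}\,y_0+\sqrt\theta\,y_1$. Let $F$ be a function of the values at times $t_i$, with bounded continuous derivatives up to second order. The interpolation formula of \citet{price1958} reads
\[
\mathbb EF(y_1)-\mathbb EF(y_0)=\frac12\sum_{i,j}\Delta(t_i-t_j)\int_0^1\mathbb E\,\partial_i\partial_jF(y_\theta)\,{\rm d}\theta .
\]
Apply it to the bracket in Eq.~(\ref{gauss}), with the integral replaced by a Riemann sum over interior grid points, and refine the grid.

The diagonal terms vanish, since $\Delta(0)=0$. In the limit, the terms that involve an interior point are bounded in total by a constant times $\int_0^\tau|\Delta|$, uniformly for $\tau\le\tau_0$. The pair of endpoints contributes $\Delta(\tau)J(\tau)$, where
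\[
J(\tau)=\int_0^1\mathbb E\Big[g'(y_\theta(0))\,g'(y_\theta(\tau))\,{\rm e}^{-\int_0^\tau g(y_\theta)}\Big]{\rm d}\theta\ \ge\ \frac12\,{\rm e}^{-\tau_0\sup g}\min_{|x|\le2}g'(x)^2
\]
by Chebyshev's inequality. Hence $|\Delta(\tau)|\le{\rm const}\cdot\int_0^\tau|\Delta|$ on $[0,\tau_0]$, and Gronwall's inequality gives $\Delta=0$ there. \qed
\end{proof}

\section{Conclusions}

We determined what the ISI distribution reveals about a periodic band-limited PSTH. For Poisson neurons, and for all time-rescaled generators with an exponential tail, it hides only the origin and the direction of time. When the intrinsic interval distribution is analytic, the same histogram fixes that distribution as well. The insensitivity to temporal structure found for slow stimuli is exact only in the limit. It can still be an excellent approximation, because the number of intervals needed to distinguish two waveforms with the same distribution of rates diverges as they slow down.

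Our proof gives neither explicit constants nor an efficient reconstruction algorithm. It does not cover leaky integrators or refractory periods fixed in real time, and many visual neurons depart from time-rescaled renewal models \citep{reich1998}. Periodic stimuli passed through a non-polynomial nonlinearity also remain open, and Proposition~\ref{sharp} shows that smoothness of the rate will not be enough. Finally, rates with incommensurate frequencies have additional symmetries. In a sum of two periodic signals with incommensurate periods, Eq.~(\ref{v}) allows each one to be reversed separately. We do not know the full list of ambiguities for general finite sums of sinusoids.

\section{Appendix}

Here we prove Theorem~\ref{rigid}. Modulo a prime $p$, every $p$-th term of a solution of Eq.~(\ref{rec}) obeys a recurrence with constant coefficients. Its characteristic roots correspond to the points where $\phi$ takes a given value. The products $a_kb_k$ reveal the ratios of these roots, and we recover the roots from their ratios.

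The $p$-step operator is known as the $p$-curvature of the recurrence \citep{vanderput1997,zhou2022}. Its use to attach an algebraic curve to a linear equation is described by \citet{kontsevich2009}. Recovering a set from its differences by factoring in a group ring is the method of \citet{rosenblatt1982}. The standard facts on places and ramification that we use can be found in \citet{stichtenoth2009}.

Write $\psi=\sum_{j=-n'}^{n'}c'_jz^j$, and suppose that the conclusion of the theorem is false.

\paragraph{Step 1: a solution with a generic index.}
Let $\kappa$ be an indeterminate. Consider the following system in four unknown sequences, with $m\in\mathbb Z$:
\begin{equation}\label{sys}
\begin{gathered}
(\kappa+m)\,a_m+\textstyle\sum_jc_j\,a_{m+j}=0,\qquad(\kappa+m)\,b_m+\sum_jc_j\,b_{m-j}=0,\\
(\kappa+m)\,a'_m+\textstyle\sum_jc'_j\,a'_{m+j}=0,\qquad(\kappa+m)\,b'_m+\sum_jc'_j\,b'_{m-j}=0,\\
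a_mb_m=a'_mb'_m .
\end{gathered}
\end{equation}
Let $\mathbf y$ collect the initial values: $a_m,b_m$ for $0\le m<2n$, and $a'_m,b'_m$ for $0\le m<2n'$. The recurrences express every term as a polynomial in $\kappa$ and $\mathbf y$, with divisions only by the constants $c_{\pm n}$ and $c'_{\pm n'}$. The last line of Eq.~(\ref{sys}) becomes a family of polynomial equations $E_m(\kappa,\mathbf y)=0$.

These equations have a solution with $a_0b_0\ne0$ over the algebraic closure of $\mathbb C(\kappa)$. Otherwise, Hilbert's Nullstellensatz would give a polynomial identity
\[
q(\kappa)\,(a_0b_0)^e=\sum_mU_m(\kappa,\mathbf y)\,E_m(\kappa,\mathbf y),
\]
with $q\ne0$, $e\ge1$ and a finite sum. Substitute an integer $k$ for $\kappa$, and for $\mathbf y$ the initial values of the given complex sequences shifted by $k$. The right side vanishes. So the given product $a_kb_k$ would vanish for all but finitely many $k$, contrary to the hypothesis.

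The solution lies in a finite extension $\mathbb C(\kappa,\eta)$. We choose $\eta$ so that its monic minimal polynomial $R(\kappa,Y)$ has coefficients in $\mathbb C[\kappa]$, and we let $D(\kappa)\ne0$ be the discriminant of $R$. Multiplying all four sequences by one nonzero polynomial in $\kappa$, we may assume that $\mathbf y$ has entries in $\mathbb C[\kappa,\eta]$. Since $a_0b_0\ne0$, there is a $u\in\mathbb C[\kappa,\eta]$ such that $u\,a_0b_0=\rho(\kappa)$ is a nonzero polynomial.

\paragraph{Step 2: reduction modulo a prime.}
For each sign, the coefficients of $\psi(z)-\phi(cz^{\pm1})$ are Laurent polynomials in $c$. By our supposition they have no common nonzero root. So some linear combination of them over $\mathbb C[c,c^{-1}]$ equals $1$.

Let $\mathcal O$ be a finitely generated subring of $\mathbb C$ that contains:
\begin{itemize}
\item all complex coefficients of these two combinations, and of $\phi$, $\psi$, $R$, $\mathbf y$, $u$ and $\rho$;
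\item the inverses of the nonzero coefficients of $\phi$, $\psi$, $D$ and $\rho$;
\item the inverses of the positive integers up to $\max(2n,2n',\deg D)$.
\end{itemize}
The quotient of $\mathcal O$ by a maximal ideal is a finite field, of characteristic $p>\max(2n,2n',\deg D)$. Let $\mathbb F$ be its algebraic closure.

Since $R$ is monic, $\mathcal O[\kappa,\eta]=\mathcal O[\kappa,Y]/(R)$. This ring contains all terms of the four sequences. It maps to the field $K=\mathbb F(\kappa,\bar\eta)$, where $\bar\eta$ is any root of the reduction of $R$. We keep the same names for the reduced objects. They have three properties.
\begin{enumerate}
\item[(i)] The system~(\ref{sys}) has a solution in $K$ with $a_0b_0=a'_0b'_0\ne0$.
\item[(ii)] The extension $K/\mathbb F(\kappa)$ is separable. It is ramified over fewer than $p$ finite values of $\kappa$, because these values are roots of $D$.
\item[(iii)] The same exponents as before occur in $\phi$ and in $\psi$, and $\psi(z)\ne\phi(cz^{\pm1})$ for both signs and every $c\in\mathbb F^*$.
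\end{enumerate}

\paragraph{Step 3: constant coefficients.}
On sequences with values in $K$, let $\sigma$ be the shift $(\sigma a)_m=a_{m+1}$, and let $\nu$ be multiplication by $\kappa+m$. Put $H_\epsilon=\nu+\epsilon\,\phi(\sigma)$, with $\epsilon$ an indeterminate. We compute its $p$-th power as in \citet{jacobson1937}.

The commutator with $H_\epsilon$ acts by ${\rm ad}(H_\epsilon)\,\sigma^j=-j\sigma^j$. In characteristic $p$ we have $(x-y)^{p-1}=\sum_ix^iy^{p-1-i}$ for commuting $x$ and $y$. Applied to left and right multiplication by $H_\epsilon$, this gives
\[
\frac{\rm d}{{\rm d}\epsilon}H_\epsilon^p=\sum_{i=0}^{p-1}H_\epsilon^i\,\phi(\sigma)\,H_\epsilon^{p-1-i}={\rm ad}(H_\epsilon)^{p-1}\phi(\sigma)=\sum_j(-j)^{p-1}c_j\sigma^j=\phi(\sigma).
\]
Since $H_\epsilon^p$ is a polynomial of degree $p$ in $\epsilon$, it equals $\nu^p+\epsilon\,\phi(\sigma)+\epsilon^p\phi(\sigma)^p$. Define
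\[
\Phi(Z)=\sum_jc_j^pZ^j,\qquad\Psi(Z)=\sum_j(c'_j)^pZ^j,\qquad\ell=\kappa-\kappa^p .
\]
Then $H_1^p-H_1=\Phi(\sigma^p)-\ell$. As $H_1a=0$, we obtain $\Phi(\sigma^p)\,a=\ell a$. In the same way $\Phi(\sigma^{-p})\,b=\ell b$, and likewise for $a'$ and $b'$ with $\Psi$.

The polynomial $Z^n(\Phi(Z)-\ell)$ is irreducible over $\mathbb F(\ell)$, because it is linear in $\ell$ with coprime coefficients. Its degree is $2n<p$, so its roots $Z_1,\dots,Z_{2n}$ are distinct. The same holds for the roots $Z'_1,\dots,Z'_{2n'}$ of $\Psi(Z)=\ell$. Let $L$ be the field generated over $\mathbb F(\ell)$ by all these roots, inside an algebraic closure of $K$. Its Galois group $\Gamma$ has order prime to $p$, and is transitive on each of the two sets of roots. There are unique coefficients in the compositum $KL$ such that
\begin{equation}\label{modes}
a_{pm}=\sum_iA_iZ_i^m,\qquad b_{pm}=\sum_iB_iZ_i^{-m}\qquad(m\in\mathbb Z),
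\end{equation}
and likewise with primes.

\paragraph{Step 4: no coefficient vanishes.}
We first show that $M=K\cap L$ equals $\mathbb F(\ell)$. Suppose that it has degree $d>1$ over $\mathbb F(\ell)$. This extension is tamely ramified, since $p$ does not divide $|\Gamma|$. If it were ramified only over $\ell=\infty$, the Riemann--Hurwitz formula would give $-2\le-2d+(d-1)$, which is false. So some place of $M$ is ramified over a finite value of $\ell$.

The extension $\mathbb F(\kappa)/\mathbb F(\ell)$ is cyclic of degree $p$, with generator $\kappa\mapsto\kappa+1$, and is unramified over all finite values. By multiplicativity of ramification indices, $M(\kappa)/\mathbb F(\kappa)$ is then ramified over some finite $\kappa_0$. Since $d$ is prime to $p$, the map $\kappa\mapsto\kappa+1$ extends to an automorphism of $M(\kappa)$ that fixes $M$. So $M(\kappa)/\mathbb F(\kappa)$ is ramified over each of $\kappa_0,\kappa_0+1,\dots,\kappa_0+p-1$. As $M(\kappa)\subseteq K$, this contradicts (ii).

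Consequently, restriction identifies the Galois group of $KL/K$ with $\Gamma$. An automorphism over $K$ that sends $Z_i$ to $Z_j$ sends $A_i$ to $A_j$, by uniqueness in Eq.~(\ref{modes}). The $A_i$ are therefore conjugate to each other. Their sum is $a_0\ne0$, so all of them are nonzero. By (i), the same is true of the $B_i$, the $A'_i$ and the $B'_i$.

\paragraph{Step 5: the roots as vertices of a cube.}
Let $\mathcal W$ be the finite set of places of $L$ over $\ell=\infty$, viewed as valuations with $w(\ell)=-1$. The group $\Gamma$ acts transitively on $\mathcal W$. The equation $\Phi(Z_i)=\ell$ shows that $Z_i$ has no zero or pole outside $\mathcal W$, and that $w(Z_i)=\pm1/n$ for $w\in\mathcal W$. For each $w$ both signs occur, since $\prod_iZ_i\in\mathbb F^*$. Define $\xi_i\in\{0,1\}^{\mathcal W}$ by
\[
\xi_i(w)=\tfrac12\,[1+n\,w(Z_i)],
\]
and define $\xi'_i$ from $Z'_i$ and $n'$ in the same way.

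The $\xi_i$ are distinct. Indeed, if $\xi_i=\xi_j$, then $Z_j/Z_i$ has no zeros or poles, and is a constant $c\in\mathbb F^*$. As $Z_i$ is transcendental over $\mathbb F$, this gives $\Phi(cZ)=\Phi(Z)$ identically. The exponents of $\Phi$ have greatest common divisor $1$, so $c=1$ and $i=j$. The $\xi'_i$ are distinct for the same reason.

By Eqs.~(\ref{sys}) and (\ref{modes}),
\[
\sum_{i,j}A_iB_j\,(Z_i/Z_j)^m=\sum_{i,j}A'_iB'_j\,(Z'_i/Z'_j)^m\qquad(m\in\mathbb Z).
\]
Distinct geometric sequences are linearly independent. So for each $\zeta\in L^*$, the total coefficient of $\zeta^m$ is the same on both sides. We may therefore replace each $\zeta^m$ by the monomial $\prod_wx_w^{w(\zeta)}$, with new variables $x_w$ and rational exponents:
\[
\Big(\sum_iA_i\prod_wx_w^{w(Z_i)}\Big)\Big(\sum_jB_j\prod_wx_w^{-w(Z_j)}\Big)=\Big(\sum_iA'_i\prod_wx_w^{w(Z'_i)}\Big)\Big(\sum_jB'_j\prod_wx_w^{-w(Z'_j)}\Big).
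\]
In each factor the monomials are distinct and the coefficients are nonzero. The highest power of $x_w$ is thus $2/n$ on the left and $2/n'$ on the right, so $n=n'$.

Now replace $x_w$ by $x_w^{n/2}$, and multiply each factor by $\prod_wx_w^{1/2}$. We arrive at an identity between ordinary polynomials over $KL$,
\begin{equation}\label{AB}
\mathcal A\,\mathcal B=\mathcal A'\mathcal B',\qquad\mathcal A=\sum_iA_i\,x^{\xi_i},\quad\mathcal B=\sum_iB_i\,x^{1-\xi_i},
\end{equation}
with $\mathcal A'$ and $\mathcal B'$ defined likewise. All four polynomials have degree one in each variable.

\paragraph{Step 6: unique factorization.}
Let $\mathcal C$ be an irreducible factor of $\mathcal A'$, and let $I\subseteq\mathcal W$ index the variables that occur in it. The set $I$ is not empty. By Eq.~(\ref{AB}), $\mathcal C$ divides $\mathcal A$ or $\mathcal B$. Choose one that it divides, and let $\Sigma$ be its set of exponent vectors, either $\{\xi_i\}$ or $\{1-\xi_i\}$. Put $\Sigma'=\{\xi'_i\}$.

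Degrees in each variable add under multiplication. So the cofactors of $\mathcal C$, in the chosen polynomial and in $\mathcal A'$, contain no variable indexed by $I$. Both $\Sigma$ and $\Sigma'$ are therefore Cartesian products of the exponent set of $\mathcal C$ with a set of vectors on $\mathcal W\setminus I$. This gives an exchange property:
\begin{quote}
If $\xi\in\Sigma$ and $\xi'\in\Sigma'$, then the vector that agrees with $\xi'$ on $I$ and with $\xi$ elsewhere belongs to $\Sigma$.
\end{quote}
Both sets are invariant under $\Gamma$, so the property also holds for every image of $I$ under $\Gamma$. By transitivity, these images cover $\mathcal W$. Start from any $\xi\in\Sigma$, and overwrite its coordinates with those of $\xi'_1$ on one image of $I$ after another. Every step stays in $\Sigma$, and the last one reaches $\xi'_1$.

Hence $\xi'_1=\xi_i$ or $\xi'_1=1-\xi_i$, for some $i$. Then $Z_i/Z'_1$ or $Z_iZ'_1$ has no zeros or poles, so $Z_i=c\,(Z'_1)^{\pm1}$ with $c\in\mathbb F^*$. It follows that
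\[
\Psi(Z'_1)=\ell=\Phi\big(c\,(Z'_1)^{\pm1}\big).
\]
Since $Z'_1$ is transcendental over $\mathbb F$, we have $\Psi(Z)=\Phi(cZ^{\pm1})$ identically. Taking $p$-th roots of the coefficients gives $\psi(z)=\phi(c^{1/p}z^{\pm1})$. This contradicts (iii), and Theorem~\ref{rigid} is proved. \qed

\end{document}
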